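# Minimax limits of de-noising for graphical models with heavily mismeasured variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for sparse graphical models with mismeasured variables usually involve the dimension $p$ only through $\log p$ and leave the noise level inside a constant. We study how the two interact when the noise is large. Consider Ising models with bounded degree and with edge weights bounded above and below, and let each entry be flipped independently with known probability $(1-1/\sigma)/2$. Suppose that the degree bound is at least four and that the permitted range of weights is wide enough. We prove that, as $\sigma\to\infty$, every estimator of the graph needs $\sigma^4\min(p,\sigma^4)$ observations, up to a power of $\log\sigma$. The bound uses no computational assumption and holds even when only one edge is in doubt. It extends to mixed Gaussian–Ising models, with $p$ counting the binary variables. An estimator based on corrected moments attains it, up to logarithmic factors, for every fixed degree bound of at least four when $p\le\sigma^4$, and for every $p$ when the degree bound is four, five or six. For Ising models of degree at most three, order $\sigma^4\log p$ observations suffice.

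**Keywords and phrases:** Graphical model, Ising model, measurement error, minimax lower bound, misclassification.

## 1. Introduction

A sparse graphical model can be recovered from a sample whose size is logarithmic in the number $p$ of variables (e.g., [17]; [19]). Chen and Yi [6] considered mixed graphical models whose continuous variables carry additive errors and whose discrete variables are misclassified. They combined neighbourhood selection with simulation-extrapolation and stated error bounds of order $\sqrt{\log p/n}$. The amount of mismeasurement enters those bounds only implicitly. The authors note that the bounds are not sharp, and they ask for an extension to diverging $p$.

The dependence on a noise level $\sigma$ is explicit in some special cases. Order $\sigma^4\log p$ observations suffice for well-conditioned Gaussian models of fixed degree [12] and for Ising models on trees [14]. The factor $\sigma^4$ is the variance of a corrected product of two variables. For general Ising models, [8] obtained a sample size logarithmic in $p$, with a constant depending on the flip probability. The closest lower bound that we know is in [14], and its order is at most $\sigma^2\log p$. A related literature asks whether parameters can be computed efficiently from low-order moments (e.g., [4]; [11]; [13]), but it gives no statistical lower bound for noisy data.

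Pairwise products are sufficient statistics in these models, so one might expect $\sigma^4\log p$ to be the general answer when computation is unrestricted. We show that it is not. For Ising models with degree bound four, five or six and a sufficiently wide fixed range of weights, the minimax sample size is

$$
\sigma^4\min(p,\sigma^4)
$$

up to logarithmic factors in $\sigma$ and $p$. It grows almost linearly in the dimension until $p$ reaches $\sigma^4$, and by then the cost of the noise has been squared. The lower bound also holds for all larger degrees and for mixed models. It fails for Ising models of degree three.

Section 2 introduces the models. Section 3 describes the noise and the estimator used for the upper bounds. The results are in Section 4, their limitations are discussed in Section 5, and the proofs are in the appendices.

## 2. Model framework

### 2.1. Mixed graphical model

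Let $V=\{1,\dots,p\}$, $p\ge2$, be divided into known sets $V^{\mathrm C}$ and $V^{\mathrm D}$ of sizes $p^{\mathrm C}$ and $p^{\mathrm D}$. The variable $X_s$ is real for $s\in V^{\mathrm C}$. For $s\in V^{\mathrm D}$ it takes values in $\{-1,1\}$ and is called a *spin*. The density of $X$ is proportional to

$$
\exp\Big\{\sum_{s<t}\theta_{st}x_sx_t-\frac12\sum_{s\in V^{\mathrm C}}x_s^2\Big\}. \tag{1}
$$

We put $\theta_{ts}=\theta_{st}$ and $\theta_{ss}=0$. The graph has an edge wherever $\theta_{st}\ne0$. When $p^{\mathrm C}=0$, (1) is the *Ising model* without singleton terms, which is model (3) of [6].

### 2.2. Notation and definition

For $S\subset V$, we call $m_S(\theta)=E_\theta\prod_{s\in S}X_s$ a moment of order $|S|$. Total variation distance is denoted by $\mathrm{TV}$, and $\|\cdot\|_1$ is the total variation norm of a possibly complex measure. Positive constants $c$ and $C$ may change from line to line. They are absolute in Appendices A and B. Elsewhere they may depend on the constants $d,\kappa,\beta$ of Section 4.1.

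## 3. Noisy data and their de-noising

### 3.1. Mismeasurement models

Let $\sigma\ge1$ be known. We observe $n$ independent copies, or *records*, of a surrogate $X^*$. Given $X$, its components are independent, with

$$
X_s^*\sim N(X_s,\sigma^2)\ \ (s\in V^{\mathrm C}),\qquad
P(X_s^*=-X_s\mid X)=\frac{1-1/\sigma}{2}\ \ (s\in V^{\mathrm D}). \tag{2}
$$

This is the independent case of models (18) and (21) of [6].

### 3.2. Estimation procedure

Suppose that $\theta$ lies in a known class $\mathcal C$. Choose an order $k$ and a tolerance $\epsilon$.

**Step 1: Correction.** Put $\widetilde X_s=X_s^*$ for continuous variables and $\widetilde X_s=\sigma X_s^*$ for spins. For $2\le|S|\le k$, let $\widehat m_S$ be the sample mean of $\prod_{s\in S}\widetilde X_s$. It is unbiased for $m_S(\theta)$.

**Step 2: Matching.** Find all $\theta'\in\mathcal C$ with $|m_S(\theta')-\widehat m_S|\le\epsilon$ for all these $S$. If such parameters exist and share one graph, return it. Otherwise return the empty graph.

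## 4. Theory

### 4.1. Regularity conditions

Fix an integer $d\ge1$ and constants $0<\kappa\le\beta$. The class $\mathcal C$ consists of the parameters satisfying the following conditions.

(A1) Every vertex has at most $d$ neighbours.

(A2) Every nonzero $\theta_{st}$ satisfies $\kappa\le|\theta_{st}|\le\beta$.

(A3) $\sum_{t\in V^{\mathrm C}}|\theta_{st}|\le1/2$ for every $s\in V^{\mathrm C}$.

Condition (A3) keeps the Gaussian part well conditioned and is vacuous for Ising models. We do not impose the mutual incoherence condition of [6].

Let $n^*$ be the smallest $n$ for which some estimator returns the true graph with probability at least $2/3$ for every $\theta\in\mathcal C$.

### 4.2. Theoretical results

**Theorem 4.1** (Lower bound)**.** *There is an absolute constant $\beta_0$ with the following property. Suppose that $d\ge4$, $\kappa\le1/32$, $\beta\ge\beta_0$, $p^{\mathrm D}\ge2$ and*

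$$
n\le\frac{\sigma^4\min(p^{\mathrm D},\sigma^4)}{(2\log\sigma)^{60}}. \tag{3}
$$

*Then every estimator returns a wrong graph with probability at least $1/2-o(1)$ for some $\theta\in\mathcal C$. Here $o(1)\to0$ as $\sigma\to\infty$, uniformly in $p^{\mathrm C}$, $p^{\mathrm D}$ and $n$. This remains true if the estimator is told the status of every pair of vertices except one.*

Since all but one edge may be disclosed, the dimension factor in (3) does not come from a search over graphs. It comes from small uncertainties in the weights of many known edges.

**Theorem 4.2** (Upper bounds)**.** *For all $d,\kappa,\beta$ there are constants $c,C$ such that the procedure of Section 3.2 returns the true graph with probability at least $1-p^{-2}$, for every $\theta\in\mathcal C$, in each of the following cases:*

(a) *$k=2$, $\epsilon=c/\sqrt p$ and $n\ge C\sigma^4p\log p$;*

(b) *$p^{\mathrm C}=0$, $d\le6$, $k=4$, $\epsilon=c$ and $n\ge C\sigma^8\log p$;*

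(c) *$p^{\mathrm C}=0$, $d\le3$, $k=2$, $\epsilon=c$ and $n\ge C\sigma^4\log p$.*

Step 1 of Appendix B also shows that $n^*\ge c\sigma^4$ whenever $p^{\mathrm D}\ge2$. Combining the bounds gives the following.

**Corollary 4.1.** *Consider Ising models with fixed $d$, $\kappa\le1/32$ and $\beta\ge\beta_0$. Let $p=\lceil\sigma^a\rceil$ for a fixed $a>0$. Then*

$$
\lim_{\sigma\to\infty}\frac{\log n^*}{\log\sigma}=
\begin{cases}
4, & d\le3,\\
4+a, & d\ge4,\ a\le4,\\
8, & 4\le d\le6,\ a\ge4.
\end{cases}
$$

*The middle line also holds for mixed models with $p^{\mathrm D}\ge p/2$.*

This limits any extension of Theorems 5.1 and 5.2 of [6] to the classes in Theorem 4.1. Suppose that, for all $n$ and $p$, an estimator satisfies

$$
\|\widehat\theta-\theta\|_\infty\le A(\sigma)\sqrt{\log p/n}
$$

with probability at least $2/3$ throughout $\mathcal C$. Threshold it at $\kappa/2$ and take $p=p^{\mathrm D}=\lceil\sigma^4\rceil$. Theorem 4.1 then gives $A(\sigma)\ge c\sigma^4/(\log\sigma)^{31}$ for large $\sigma$. The standard error of a corrected second moment is only of order $\sigma^2/\sqrt n$.

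### 4.3. Remarks on the construction

The proof of Theorem 4.1 has three parts.

First, consider two spins with three further neighbours each. An edge between the two can be exchanged for a dependence between their neighbourhoods, without changing any moment of order at most three. Detecting the exchange locally then costs about $\sigma^8$ records.

Second, that dependence must be produced by other parameters, which could reveal it. We therefore store the hypothesis $b\in\{-1,1\}$ in a random table of signs in which every row has product $b$. The Hadamard transforms of the columns are added to nearly $p$ edge weights. Each weight moves by about $p^{-1/2}$, which is below the resolution $\sigma^2/\sqrt n$ when $n\ll\sigma^4p$.

Third, the model reads the table itself. Each record selects a row at random, and the small perturbations together force a group of variables to equal that row. A circuit within the model multiplies the entries and creates the required dependence. The circuit works on secret shares, so a noisy record reveals almost nothing about the computation.

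Several ingredients are borrowed. Reliable circuits come from von Neumann [18] and Pippenger [15], and circuits were embedded in Markov random fields in [3]. Computation on shares follows [10], and its use against noisy observation follows [7]. The comparison with missing data is from [16]. Priors with matching moments are standard in functional estimation (e.g., [5]). The new ingredient is the table stored in the edge weights, which lets these tools yield a statistical lower bound.

## 5. Discussion

The proof of Theorem 4.1 also covers binary data in which each entry is observed exactly with probability $\sigma^{-2}$ and is otherwise missing.

The theorem has a consequence for error-free models as well. Take $\sigma=p^{1/4}$ and apply the argument of Step 1 in Appendix C. It follows that two Ising models of degree at most four, with weights as in Theorem 4.1, can have different graphs while all their pairwise correlations agree within $Cp^{-1/2}(\log p)^{31}$. To our recollection, the decoder for unknown weights in [17] is analysed through a dimension-free separation of these correlations. No such separation holds for the present class. The logarithmic sample size for error-free data is unaffected, since it has other proofs [19].

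The results have three limitations. For $d\ge7$ and $p\gg\sigma^4$, the bounds do not match. The constants and logarithmic powers are large, so Theorem 4.1 describes rates rather than practical sample sizes. Finally, the difficult models have strong, though bounded, interactions and are not claimed to satisfy incoherence. Smaller classes may admit better rates.

## Appendix A: Technical Lemmas

In Appendices A and B, put $\ell=\lceil\log_2\sigma\rceil$ and $q=\sigma^{-2}$. All limits are taken as $\sigma\to\infty$.

**Lemma A.1.** *Consider two laws for a finite array of spins. Suppose that their total variation distance is $t$ after each entry is independently retained with probability $q$ and otherwise marked as missing. Then their distance after the misclassification (2) is at most $\sqrt{2t}$.*

**Proof:** This is the erasure comparison of [16]. Let a uniform sign $b$ select the law, and let $I$ denote mutual information. The strong data processing inequality for the binary symmetric channel ([1]; [16]) states that $I(b;X_1^*)\le qI(b;X_1)$ for every joint law of $(b,X_1)$.

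Let $R$ collect the observations of the other entries, each of which may use either channel. Applying the inequality conditionally on $R$ gives

$$
I(b;R,X_1^*)\le I(b;R)+qI(b;X_1\mid R).
$$

The right side is the information obtained when the first entry uses the missing-data channel. Replace the channels one entry at a time. For two laws at distance $t$, the information about $b$ lies between $t^2/2$ and $t\log2$, and the result follows. □

For $z\in\{-1,1\}^3$, put $\phi(z)=z_1+z_2+z_3-4z_1z_2z_3$, so that $|\phi|\le5$. For eight signs $v=(x,z,x',z')$, define

$$
f(v)=\prod_{i=1}^3\Big(1+\frac{xz_i}2\Big)\Big(1+\frac{x'z_i'}2\Big),\qquad
f_{+}=\Big(1+\frac{xx'}{32}\Big)f,\qquad
f_{-}=\Big(1+\frac{\phi(z)\phi(z')}{32}\Big)f. \tag{A.1}
$$

**Lemma A.2.** *The functions $f_+$ and $f_-$ are probability densities with respect to the uniform law, and their moments of order at most three agree.*

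**Proof:** Under $f$, the vectors $(x,z)$ and $(x',z')$ are independent and symmetric. Given $x$, the $z_i$ are independent with mean $x/2$.

Both $x$ and $\phi(z)$ have mean zero. Hence neither perturbation changes the total mass or the law of either side. Under $f$ we also have

$$
E\{\phi(z)x\}=\tfrac32-\tfrac12=E(x^2),\qquad
E\{\phi(z)z_i\}=\tfrac32-1=E(xz_i).
$$

Thus the second moments across the two sides agree. Odd moments vanish because both densities are even. □

A *circuit* is an acyclic network of nodes carrying signs. Its inputs are independent and uniform. Every other node is a copy or a negation of an earlier node, or a majority of three earlier nodes. Each node feeds at most two others, and a node that feeds none is an *output*.

Given a reference sign $o$, a circuit can carry out any Boolean computation on values multiplied by $o$, with a constant factor increase in size. Indeed, the majority of $(ou,ov,\pm o)$ is $o$ times the maximum or minimum of $u$ and $v$. Taking the first argument as the reference shows that circuits compute every odd Boolean function.

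**Lemma A.3.** *There is an absolute constant $\gamma\ge1$ such that, for every sufficiently large prime $M$, there is $\mu\in[0.9,1]$ with the following property. Every circuit with $G$ nodes has an associated spin vector, divided into one cable of at most $CM^2$ spins for each node, and an ideal version of that vector. Both are functions of the inputs and of one noise variable per cable. The noise variables are independent of one another and of the inputs. Moreover:*

(i) *The spin vector follows an Ising model of degree at most four, whose nonzero weights have magnitudes in $[1/4,3\gamma]$.*

(ii) *The two vectors are equal except with probability at most $CGM^2e^{-M}$.*

(iii) *The ideal spins of a cable are determined by the values entering its node (its own value, for an input), its noise, and the noise of the cables feeding it. They all change sign when all those values do.*

(iv) *The cable of each output contains a terminal spin of degree one. Its ideal version is the output value times a sign $\chi$, where $\chi$ depends only on that cable's noise and $E\chi=\mu$.*

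**Proof:**

**Step 1:** *Choose two graphs.*

We use the following fact [9, Section 2]. There is $c_0>0$ such that every sufficiently large prime $M$ admits a symmetric $M\times M$ matrix $A$ with nonnegative integer entries, row sums three, and second largest eigenvalue at most $3-c_0$. In the corresponding multigraph, at least $c_0|S|/2$ edges leave any set $S$ with $|S|\le M/2$.

A fixed power of $A+2I$ defines a second multigraph, of odd degree $\Delta$, whose nontrivial eigenvalues have modulus at most $\Delta/20$. Let $\pi_i$ be the fraction of the neighbours of $i$ in this graph that lie in $S$. Then $\sum_i(\pi_i-|S|/M)^2\le|S|/400$. Consequently,

$$
|\{i:\pi_i>1/2\}|\le|S|/64\qquad\text{whenever }|S|\le M/10. \tag{A.2}
$$

**Step 2:** *Build the cables and verify (i).*

We use three kinds of spins.

- A *source* consists of $M$ spins following the Ising model with weight $\gamma$ on each edge of the first graph. Loops are dropped and parallel edges are merged. Its majority sign is the value of a circuit input. By symmetry, this value is uniform and independent of the configuration multiplied by it. The latter is counted as noise.
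- A *copy spin* $v$ with parent $u$ has conditional law proportional to $e^{\pm\gamma uv}$.
- A *majority spin* $v$ with parents $u_1,u_2,u_3$ has conditional law $e^{\gamma vs}/(2\cosh\gamma s)$, where $s=u_1+u_2+u_3$.

The star–triangle identity gives

$$
\frac1{\cosh\gamma s}\propto e^{-\gamma'(u_1u_2+u_1u_3+u_2u_3)},\qquad
\gamma'=\frac14\log\frac{\cosh3\gamma}{\cosh\gamma}\in[1/4,\gamma].
$$

Hence an acyclic network of these spins is an Ising model.

A cable has layers $0,\dots,2M$, each with $M$ *units* of bounded size. A unit computes a sign and passes it through a tree of copies to $\Delta$ *exit* spins. Each exit is read at most once.

In layer zero of an input cable, unit $i$ starts from the $i$th source spin. In layer zero of any other cable, unit $i$ applies the node's operation to one exit of unit $i$ in the last layer of each feeding cable. In later layers, unit $i$ takes the majority of one exit from each of its $\Delta$ neighbours in the preceding layer, counted with multiplicity.

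By inserting copies, we arrange that each source or majority spin has one child, and that each parent of a majority spin is a copy with no other child. All other copies have at most two children. A parent of a majority spin is then adjacent to its own parent, its child and the other two parents. All degrees are at most four, which proves (i).

**Step 3:** *Show that errors form no long paths.*

Generate each non-source spin using its own uniform variable on $[0,1]$. It departs from the intended copy or majority when that variable is below $1/(1+e^{2\gamma|s|})$, where $|s|=1$ for a copy. This rule commutes with a global sign change.

Call a unit *faulty* if one of its uniform variables is below $e^{-2\gamma}$, or if its source spin is in the minority. Outside layer zero, units are independently faulty with probability at most $\varepsilon=Ce^{-2\gamma}$.

Let $\mathcal E$ be the event that both of the following hold:

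- every layer has at most $M/50$ faulty units;
- within layers $1,\dots,2M$ of any cable, every connected set of at least $M$ units has fewer than half of its units faulty.

For one layer, the first requirement fails with probability at most $2^M\varepsilon^{M/100}+2^Me^{-\gamma c_0M/100}$. The graph of units in a cable has degree at most $2\Delta$, so at most $(2e\Delta)^m$ connected sets of size $m$ contain a given unit. Each is at least half faulty with probability at most $2^m\varepsilon^{m/2}$. For a large absolute $\gamma$, these bounds give $P(\mathcal E^c)\le CGM^2e^{-M}$.

Define *bad* units recursively. A unit in layer zero is bad if it is faulty or reads a bad unit. A later unit is bad if it is faulty or if most of its readings come from bad units. All exits of a unit that is not bad carry the node's value.

On $\mathcal E$, induction using (A.2) shows that layer zero has at most $M/10$ bad units and each later layer has at most $M/40$. The required inequalities are $3/40+1/50\le1/10$ and $1/640+1/50\le1/40$.

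Suppose that, on $\mathcal E$, a directed path of $M$ bad units lies within layers $1,\dots,2M$ of a cable. Let $S$ consist of the bad units in those $M$ layers from which its endpoint can be reached through bad units. This set is connected, and $|S|\ge M$. Beyond its first layer, each nonfaulty unit of $S$ takes most of its readings from $S$. If $F$ of its units are faulty, (A.2) gives

$$
|S|\le M/10+F+|S|/64.
$$

Thus $F\ge|S|/2$, contradicting $\mathcal E$. No such path exists.

**Step 4:** *Define the ideal spins.*

For a spin in layer $t>M$, set all exits of layer $t-M$ to the node's value and rerun the next $M$ layers with the same noise. The result is its ideal version. For $t\le M$, run the cable from layer zero, using its source or the ideal last layers of the feeding cables. This definition gives (iii).

A unit that is not bad has correct exits in both the original and the restarted run. A discrepancy in layer $t>M$ therefore traces back along a path of bad units through layers $t-M,\dots,t-1$. Step 3 excludes this on $\mathcal E$. Equality in the earlier layers follows, and (ii) is proved.

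In the ideal last layer, each exit equals the node's value times a function of the cable's own noise. The law of these functions is the same for every cable. Apply Step 3 to a circuit with a single node. On $\mathcal E$, at most a fraction $1/40$ of the exits are wrong, so for large $M$ some exit has $E\chi\ge0.9$. Use that position as the terminal spin. □

We next describe a computation on shares, identifying signs with elements of $\mathbb F_2$. Consider a rooted tree whose vertices are called *committees*. The *value* of the root is a vector of uniform bits. The value of any other committee is a polynomial map, of degree at most 12, of its parent's value, possibly followed by fresh uniform bits.

Three kinds of *parties* carry out the computation.

- Each committee has 100 *members*, holding *shares* whose sum is its value. At the root, the shares are independent and uniform.
- For a non-root committee, expand its polynomial map in the parent's shares, as a sum of terms involving at most 12 shares each. One *relay* per term reads those shares and evaluates the term. It splits the result uniformly at random into 100 summands and sends one to each member. A member adds what it receives and appends fresh uniform bits when required.
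- Each leaf committee has a *decoder*, which reads and adds all its shares.

The *view* of a party consists of everything it reads, draws or sends. The *transcript* is the collection of all views.

**Lemma A.4.** *Let $\mathcal H$ be a set of parties. Suppose that, for each committee, $\mathcal H$ contains at most seven parties among its members and the relays of its children. Then the conditional law of the views of $\mathcal H$, given all committee values, depends only on the values of the leaves whose decoders belong to $\mathcal H$.*

**Proof:** Since $7\cdot12<100$, each committee has a member outside $\mathcal H$ whose share is read by no relay in $\mathcal H$. Select one such member in each committee.

Transcripts correspond bijectively to the random bits drawn. Given the values, the transcript is therefore uniform among those consistent with them.

Take two possible assignments of values that agree at the decoders in $\mathcal H$. Starting from a transcript for the first, add the difference of the two values of each committee to the share of its selected member. This determines the change in that member's fresh bits. Whenever a relay's term changes, add the change to the summand that it sends to the selected member of its own committee.

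The terms sum to the polynomial map, so the result is a transcript for the second assignment. The operation is invertible. It changes only the views of selected members, of relays reading their shares, and of decoders whose values differ. None of these belongs to $\mathcal H$. □

The last lemma concerns the table. Put $J=\lambda=10\ell$, and let $N=2^m$ satisfy $\ell^{10}\le N\le\sigma^4$. For $r,e\in\mathbb F_2^m$, let $H_{re}=(-1)^{\langle r,e\rangle}$.

A *table* is a matrix $\xi\in\{-1,1\}^{N\times J}$. Under the prior $\Pi_b$, $b=\pm1$, its rows are independent and uniform subject to having product $b$. A *slot* is a pair $a=(j,e)$ with $1\le j\le J$ and $e\in\mathbb F_2^m$. Define

$$
h_{j,e}=\frac\lambda N\sum_r\xi_{rj}H_{re},\qquad\text{so that}\qquad
\sum_eh_{j,e}H_{re}=\lambda\xi_{rj},\quad\sum_eh_{j,e}^2=\lambda^2. \tag{A.3}
$$

Call $\xi$ *regular* if $\max_a|h_a|\le1/10$. By Hoeffding's inequality, this has probability tending to one under both priors.

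For regular $\xi$ and $\mu\in[0.9,1]$, define a law $\mathcal D_\xi$ as follows. Draw $r$ uniformly and put $T_{j,e}=\xi_{rj}H_{re}$. Given $r$, draw independent signs $\eta_a$ with probabilities

$$
K_{h_a}(\eta\mid T_a)=\frac{1+\mu^2\eta}{2}\cdot
\frac{1+\mu^{-2}\eta T_a\tanh h_a}{1+T_a\tanh h_a}. \tag{A.4}
$$

Independently, form a set $\mathcal A$ by including the slots independently, with probabilities at most $q'$ that do not depend on $\xi$. Then $\mathcal D_\xi$ is the law of $(\mathcal A,(T_a,\eta_a)_{a\in\mathcal A})$. For irregular $\xi$, define it arbitrarily.

**Lemma A.5.** *If $JNq'\to0$ and $n\lambda^2Jq'/N\to0$, then*

$$
\mathrm{TV}\big(E_{\Pi_+}\mathcal D_\xi^{\otimes n},\,E_{\Pi_-}\mathcal D_\xi^{\otimes n}\big)\to0.
$$

**Proof:** Change the prescribed products one row at a time. It suffices to show that changing the product of a row $r_0$ moves the mixture by $o(1/N)$, uniformly in the products prescribed for the other rows.

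**Step 1:** *Condition on typical values of the other rows.*

Let $h_a^0$ be (A.3) with row $r_0$ set to zero. We require two properties.

(a) $|h_a^0|\le1/20$ for every slot.

(b) For every set $\mathcal A$ of $k\ge1$ slots with $16^k\le N$, and every $w\in\{-1,1\}^J$, at least $4^{-k}N/4$ rows $r\ne r_0$ satisfy $\xi_{rj}H_{re}=w_jH_{r_0e}$ for all $(j,e)\in\mathcal A$.

Property (a) fails with probability at most $2JN\exp\{-N/(800\lambda^2)\}$.

For (b), at least $2^{-k}N-1$ other rows have $H_{re}=H_{r_0e}$ throughout $\mathcal A$. Since $k\le\ell<J$, each of them independently matches $w$ on the relevant columns with probability at least $2^{-k}$. The expected count is at least $4^{-k}N/2\ge\sqrt N/2$. Chernoff's inequality bounds the failure probability by $e^{-\sqrt N/16}$, and there are $e^{O(\ell^2)}$ distinct requirements.

Thus both properties hold with probability $1-o(1/N)$. Fix other rows for which they hold.

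**Step 2:** *Extend the remaining row to complex values.*

Let $z\in\mathbb C^J$ with $\max_j|z_j|\le2$. Define a complex measure $\mathcal D_z$ by making two changes to the definition of $\mathcal D_\xi$. When $r=r_0$, put $T_{j,e}=w_jH_{r_0e}$, giving $w$ the weight $\prod_j(1+z_jw_j)/2$. In (A.4), use $h_{j,e}=h^0_{j,e}+\lambda z_jH_{r_0e}/N$, which has modulus at most $1/10$.

This measure is analytic in $z$ and has total mass one. When $z$ is a sign vector, it is the original law with row $r_0$ equal to $z$. When $z=0$, it is a probability measure.

Fix $\mathcal A$ of size $k\ge1$. The mass of a pattern $T$ on $\mathcal A$ is $\{L(T)+R_z(T)\}/N$. Here $L(T)$ counts the other rows that produce $T$, and $R_z(T)$ is the contribution of row $r_0$. That contribution vanishes unless $T$ has the form in (b). For such a pattern,

$$
0<R_0(T)\le1,\qquad |R_z(T)-R_0(T)|\le3^kR_0(T).
$$

If $16^k\le N$, property (b) bounds the relative change in the mass of $T$ by $4\cdot12^k/N$. Otherwise the relative change is at most $3^k$. In both cases it is at most $48^k/N$.

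Each of the $k$ factors (A.4) changes relatively by at most $C\lambda/N$. Hence

$$
\Big|\frac{d\mathcal D_z}{d\mathcal D_0}-1\Big|\le\frac{C\lambda\,96^k}{N},
$$

and the left side is zero when $k=0$. Since $P(|\mathcal A|=k)\le(JNq')^k$ and $JNq'\to0$,

$$
\int\Big|\frac{d\mathcal D_z}{d\mathcal D_0}\Big|^2d\mathcal D_0
=1+\int\Big|\frac{d\mathcal D_z}{d\mathcal D_0}-1\Big|^2d\mathcal D_0
\le1+\frac{C\lambda^2Jq'}N.
$$

By the Cauchy–Schwarz inequality, $\|\mathcal D_z^{\otimes n}\|_1\le2$ for large $\sigma$.

**Step 3:** *Extract the dependence on the product.*

For complex $|\zeta|\le2$, put

$$
F(\zeta)=2^{-J}\sum_{w\in\{-1,1\}^J}\Big(\prod_jw_j\Big)\mathcal D_{\zeta w}^{\otimes n}.
$$

This function is analytic and satisfies $\|F(\zeta)\|_1\le2$. A monomial in the power series of $\mathcal D_z^{\otimes n}$ survives the sum only if every $z_j$ has an odd exponent. Therefore $F$ vanishes to order at least $J$ at zero.

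The maximum principle for $F(\zeta)/\zeta^J$ gives

$$
\|F(1)\|_1\le2^{1-J}\le2\sigma^{-10}=o(1/N).
$$

The left side is exactly the total variation distance between the mixtures over the two products of row $r_0$. □

## Appendix B: Proof of Theorem 4.1

We construct two priors on $\mathcal C$. Each is supported on a single graph, and the two graphs differ in one edge. It suffices to show that the resulting laws of the data have distance $o(1)$. All continuous variables and all unused spins are isolated and may be ignored.

**Step 1:** *Pass to missing data and treat small dimensions.*

Apply Lemma A.1 to the whole array of $n$ records, mixed over the prior. We may then assume that each spin is observed exactly with probability $q$ and is otherwise missing.

Put $P_0=\min(p^{\mathrm D},\sigma^4)$. For large $\sigma$, (3) implies $n\le\sigma^4P_0/\ell^{60}$.

The empty graph and a graph with one edge give the same law for a record unless both endpoints are observed. The distance between their samples is therefore at most $nq^2$. This shows that $n^*\ge c\sigma^4$ for every $d\ge1$, and it proves the theorem when $P_0<\ell^{41}$.

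Otherwise, let $N$ be the largest power of two not exceeding $P_0/\ell^{30}$, and choose a prime $M\in[\ell^5,2\ell^5]$.

**Step 2:** *Construct the models.*

Let $U$ consist of 11 uniform bits. Choose a map $g(b,U)\in\{-1,1\}^6$ such that $g(1,U)$ is uniform and

$$
P\{g(-1,U)=(z,z')\}=2^{-11}\{32+\phi(z)\phi(z')\}.
$$

Both laws are invariant under a global sign change. As a function of 12 bits, each component of $g$ has degree at most 12 over $\mathbb F_2$.

Take a tree of committees with root value $(r,w,U)$, where $r\in\mathbb F_2^m$ and $w\in\{-1,1\}^J$. A binary tree copies this value to $JN+1$ committees, which are used as follows.

- One has a child with value $(B,U)$, where $B=\prod_jw_j$. That child has six leaf children, holding the components of $g(B,U)$.
- Each of the others corresponds to a slot $a=(j,e)$. It has a child with value $(T_a,y_a)$, where $T_a=w_jH_{re}$ and $y_a$ is a fresh uniform sign. That child has two leaf children, with values $y_a$ and $y_aT_a$.

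Apart from $g$, all these maps are linear over $\mathbb F_2$. Each committee thus needs $O(1)$ parties, each performing $O(\ell)$ Boolean operations.

Implement the parties by a circuit on values multiplied by a uniform reference input $o$. Apart from the nodes distributing $o$, each node is assigned to one party. Its value and the values entering it are determined by $o$ and that party's view. Let each decoder end with a copy node. Below, *output* refers to these nodes only. Write $(Z,Z')=o\,g(B,U)$ for the values of six of the outputs.

Apply Lemma A.3. Let $Y_a,Y_a'$ be the two terminal spins of slot $a$, and let $\bar Z_i,\bar Z_i'$ be the other six terminal spins. Add independent uniform spins $x,x'$. For a regular table $\xi$, define

$$
\tanh\delta_a=\mu^{-2}\tanh h_a,\qquad\tanh\alpha=\frac1{2\mu}.
$$

For an irregular table, put $\delta_a=0$. Reweight the joint law by $W=W_1W_2$, where

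$$
W_1=\exp\Big(\sum_a\delta_aY_aY_a'\Big),\qquad
W_2=\Big(1+\frac{1_{\{b=1\}}xx'}{32}\Big)
\exp\Big\{\alpha\sum_{i=1}^3(x\bar Z_i+x'\bar Z_i')\Big\}. \tag{B.1}
$$

The weights $\delta_a$ are too small for (A2). To correct this, add for each slot a spin $u_a$ with conditional law

$$
\frac{\exp\{u_a(Y_a-Y_a')\}}{2\cosh(Y_a-Y_a')}.
$$

This leaves the law of the other spins unchanged. It adds two edges with weights $\pm1$ and changes the weight between $Y_a$ and $Y_a'$ to $\delta_a+\frac12\log\cosh2\in[1/2,1]$.

The result is an Ising model of degree at most four, whose nonzero weights have magnitudes in $[1/32,3\gamma]$. Set $\beta_0=3\gamma$. The model uses $O(JN\ell M^2)=O(N\ell^{12})$ spins, which is at most $P_0$ for large $\sigma$. Its graph does not depend on $\xi$, and it depends on $b$ only through the edge $\{x,x'\}$.

The two priors are obtained by drawing $\xi$ from $\Pi_b$. The same table is used for all $n$ records.

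**Step 3:** *Replace the spins by their ideal versions.*

Let $\widetilde W$ be (B.1) evaluated at the ideal spins. Let $E_0$ denote expectation before reweighting, and let $\mathcal F$ be the event that the actual and ideal spins differ. The two reweighted laws have distance at most

$$
E_0\{(W+\widetilde W)1_{\mathcal F}\}/E_0\widetilde W. \tag{B.2}
$$

Adding the spins $u_a$ by the same rule in both models does not increase this distance.

For ideal spins, $Y_aY_a'=T_a\eta_a$, where $\eta_a$ is the product of the two signs $\chi$ in Lemma A.3(iv). Before reweighting, the $\eta_a$ are independent with mean $\mu^2$. For a regular table, (A.3) gives

$$
E_0\Big\{\exp\Big(\sum_a\delta_aT_a\eta_a\Big)\,\Big|\,r,w\Big\}
=\Big(\prod_a\frac{\cosh\delta_a}{\cosh h_a}\Big)\exp\Big(\lambda\sum_j\xi_{rj}w_j\Big). \tag{B.3}
$$

Since $|\delta_a|\ge|h_a|$ and $c\le W_2\le C$, it follows that $E_0\widetilde W\ge c$.

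To bound the numerator of (B.2), fix arbitrary signs $\tau_a$ and put $\widehat\tau_j(r)=N^{-1}\sum_eH_{re}\tau_{j,e}$. Then

$$
\sum_ah_a\tau_a=\lambda\sum_r\sum_j\xi_{rj}\widehat\tau_j(r),\qquad
\sum_r\Big(\sum_j|\widehat\tau_j(r)|\Big)^2\le J^2.
$$

The rows are independent and centred. For regular tables we also have $|\delta_a-\mu^{-2}h_a|\le Ch_a^2$ and $\sum_ah_a^2=J\lambda^2$. Hoeffding's lemma therefore yields

$$
E_{\Pi_b}\Big\{1_{\{\xi\text{ regular}\}}\exp\Big(\sum_a\delta_a\tau_a\Big)\Big\}\le e^{CJ^2\lambda^2}=e^{O(\ell^4)}.
$$

The law before reweighting does not involve $\xi$. By Fubini's theorem and Lemma A.3(ii), the prior mean of (B.2) over regular tables is at most $\exp\{O(\ell^4)-\ell^5\}=o(1/n)$. We may thus use ideal spins in all $n$ records.

By (B.3) and the bounds on $W_2$, the probability that $w$ differs from row $r$ of $\xi$ is at most $CJe^{-2\lambda}=o(1/n)$. We may also condition every record on their equality. Then $B=b$, and the resulting law has the following properties.

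- The row $r$ is uniform, $T_{j,e}=\xi_{rj}H_{re}$, and the $\eta_a$ are conditionally independent with laws (A.4).
- The vector $v=(x,Z,x',Z')$ has the density $f_b$ of (A.1). Indeed, averaging $\exp(\alpha xZ_i\chi)$ over $\chi$ gives a multiple of $1+xZ_i/2$.
- The objects $(r,\eta)$, $v$, $o$ and the individual $y_a$ are mutually independent, and $o$ and the $y_a$ are uniform. For $o$, this uses the symmetry of $g(b,U)$.

**Step 4:** *Exclude unusual patterns of observed spins.*

The *block* of slot $a$ consists of $u_a$ and all spins of its two decoders. The *core* consists of $x,x'$ and all spins of the other six decoders. The *group* of a committee consists of all spins of its members and of the relays of its children. Each of these sets has at most $\ell^{12}$ spins for large $\sigma$.

Call the pattern of observed positions in a record *safe* if it includes at most three spins of the core and at most seven of each group. The probability that any record has an unsafe pattern is at most

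$$
n(\ell^{12}q)^4+CnJN(\ell^{12}q)^8=o(1).
$$

Call a slot *exposed* if at least two spins of its block are observed, and let $\mathcal A$ be the set of exposed slots. The blocks are disjoint, so slots are exposed independently, with probabilities at most $q'=\ell^{24}\sigma^{-4}$. By Step 3,

$$
D=(\mathcal A,(T_a,\eta_a)_{a\in\mathcal A})
$$

has the law $\mathcal D_\xi$ of Lemma A.5.

**Step 5:** *Show that, for a safe pattern, the conditional law of the observed spins given $D$ does not depend on $(b,\xi)$.*

Fix a safe pattern. Let $\omega_0$ collect the noise of all cables other than the output cables. It is independent of the remaining underlying variables, and its law does not involve $(b,\xi)$.

Call a party *hit* if an observed spin lies in one of its non-output cables. By Lemma A.3(iii), all observed spins in non-output cables are functions of $o$, $\omega_0$ and the views of the hit parties.

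The reweighting and the conditioning in Step 3 involve the transcript only through the committee values. Lemma A.4 therefore still applies. Given the values, $o$, $x$, $x'$ and all noise, the law of the hit views depends only on the values of the hit decoders.

Next consider the *tail* of slot $a$, consisting of its two output cables and $u_a$. The outputs are copy nodes, so Lemma A.3(iii) and the sign symmetry of the rule for $u_a$ express the tail as $oy_a$ times a random vector. The conditional law of this vector is determined by $(T_a,\eta_a,\omega_0)$, with no further dependence on $(b,\xi)$. These vectors are conditionally independent across slots. A slot with any observed spin falls under one of three cases.

1. The slot is exposed. Its decoder values and tail can be generated from $(T_a,\eta_a)$, $o$, $\omega_0$ and a new uniform sign $y_a$.
2. Exactly one spin of its block is observed, outside the tail. Only one decoder value, $y_a$ or $y_aT_a$, is needed. It is an independent uniform sign.
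3. Exactly one spin of its block is observed, in the tail. Neither decoder is hit, so $y_a$ affects the law of no other observation. The observed spin is an independent uniform sign.

Thus the conditional law of the observations given $(D,o,\omega_0,v)$ does not depend on $(b,\xi)$.

We claim that each of its probabilities is a polynomial of degree at most three in $v$. Such a probability is a sum of products in which only the following factors involve $v$.

- The law of the hit views depends on one coordinate of $v$ for each hit decoder in the core.
- An observation of $x$ or $x'$ contributes a factor of degree one.
- The observed spins in the output cable of $Z_i$ have a conditional law depending on $v$ only through $(x,Z_i)$, so this factor has degree at most two. If only one spin is observed there, its conditional mean is odd in $(x,Z_i)$ and hence linear, so the factor has degree at most one. The same holds for $Z_i'$.

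The total degree is at most the number of observed core spins, which proves the claim.

The vector $v$ is independent of $(D,o,\omega_0)$. By Lemma A.2, averaging over $v$ gives the same result for both values of $b$.

**Step 6:** *Conclude.*

Given $\mathcal A$, the rest of the observation pattern is independent of the spins. Steps 3–5 therefore show that, up to $o(1)$ in total variation, the data under either prior arise by applying one common randomized map to a draw from $E_{\Pi_b}\mathcal D_\xi^{\otimes n}$.

Our choices give

$$
JNq'\le10\ell^{-5},\qquad n\lambda^2Jq'/N\le2000\ell^{-3}.
$$

By Lemma A.5, the two laws of the data have distance $o(1)$. Every test of the edge $\{x,x'\}$ thus has average error probability at least $1/2-o(1)$. □

## Appendix C: Proof of Theorem 4.2

**Step 1:** *Reduce the result to a separation of moments.*

Given the spins, the continuous variables are Gaussian. By (A1)–(A3), their covariance matrix has norm at most two and their means have magnitude at most $2d\beta$. All coordinates are therefore uniformly sub-Gaussian. The same holds for convex combinations of parameters in $\mathcal C$.

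It follows that $\widetilde X_s\widetilde X_t$ has sub-exponential norm at most $C\sigma^2$. In an Ising model, corrected products of order at most $k$ are bounded by $\sigma^k$. In each case of the theorem, Bernstein's inequality and a union bound show that all corrected moments are accurate within $\epsilon\le1$, with probability at least $1-p^{-2}$, provided that

$$
n\ge C\sigma^{2k}\epsilon^{-2}\log p.
$$

It remains to show that any $\theta,\theta'\in\mathcal C$ with different graphs differ by more than $2\epsilon$ in one of these moments.

**Step 2:** *Prove part (a).*

Put $\Gamma=\theta'-\theta$ and $Q=\sum_{s<t}\Gamma_{st}X_sX_t$. Differentiation along the segment gives

$$
\sum_{s<t}\Gamma_{st}\{m_{\{s,t\}}(\theta')-m_{\{s,t\}}(\theta)\}
=\int_0^1\mathrm{Var}_{\theta+u\Gamma}(Q)\,du. \tag{C.1}
$$

The union of the two graphs has degree at most $2d$. Greedy colouring divides its edges into at most $8d^2$ induced matchings. One of these carries at least a fraction $1/(8d^2)$ of $\|\Gamma\|_2^2$.

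Condition on all variables outside this matching. Its pairs become independent, and $Q$ is a sum over them of $\Gamma_{st}X_sX_t$ plus an affine function of $(X_s,X_t)$.

The two linear coefficients in the conditional density of a pair have bounded second moments. With probability at least $1/2$, both are at most $C$ in magnitude. Over this compact family of conditional laws, the $L^2$ distance from $X_sX_t$ to the affine functions is continuous and positive, and hence bounded below. Therefore $\mathrm{Var}_{\theta+u\Gamma}(Q)\ge c\|\Gamma\|_2^2$.

The vector $\Gamma$ has at most $dp$ nonzero entries, and $\|\Gamma\|_2\ge\kappa$. By (C.1), some second moment differs by at least $c/\sqrt p$.

**Step 3:** *Prove part (b).*

Choose a vertex $s$ whose neighbourhoods in the two graphs differ. Put $h=\sum_t\theta_{st}X_t$ and $h'=\sum_t\theta'_{st}X_t$. Some coefficient of $h'-h$ has magnitude at least $\kappa$, and every spin has conditional variance at least $c$ given the rest. Thus

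$$
E_{\theta'}(h'-h)^2\ge c. \tag{C.2}
$$

Write $h=h_1+h_2$, with at most three terms in each part. We use a split form of the interaction screening function of [19]:

$$
F=X_s\big(e^{-2X_sh_1}+e^{-2X_sh_2}\big)(h'-h).
$$

Each $X_se^{-2X_sh_i}$ is an odd function of at most four spins, so it has degree at most three. Hence $F$ is an even polynomial of degree at most four, whose coefficients have bounded absolute sum. Direct calculation gives

$$
E_{\theta'}(F\mid X_t,\ t\ne s)=\frac{2\cosh(h_1-h_2)}{\cosh h'}\,(h'-h)\sinh(h'-h).
$$

The corresponding conditional mean under $\theta$ is zero. By (C.2), $E_{\theta'}F-E_\theta F\ge c$. Some moment of order two or four therefore differs by at least $c$.

**Step 4:** *Prove part (c).*

With the same notation, take the log ratio of conditional likelihoods, as in pseudo-likelihood estimation [2]:

$$
F=X_s(h'-h)-\log\cosh h'+\log\cosh h.
$$

An even function of at most three spins has degree at most two. Thus $F$ is an even quadratic polynomial whose coefficients have bounded absolute sum.

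Its conditional mean under $\theta$ is the negative of a Kullback–Leibler divergence, so $E_\theta F\le0$. The function $\log\cosh$ is strongly convex on $[-d\beta,d\beta]$, so (C.2) gives $E_{\theta'}F\ge c$. Some second moment therefore differs by at least $c$. □
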